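# A short proof of consistency of feature selection based on mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhevin proved that maximizing a nearest neighbor estimate of mutual information identifies the relevant factors in a mixed model, where the features have a density and the response takes finitely many values. We give a short self-contained proof, which includes the consistency of the estimate itself. Its main step is a double counting argument. We assume only that a relevant set of the prescribed size exists, that the density of the features is positive almost everywhere, and that the number of neighbors satisfies $k\to\infty$ and $k/n\to0$. The regularity and moment conditions of the original theorem are not needed.

**Keywords:** feature selection, mixed model, mutual information, conditional Shannon entropy, nearest neighbors.

## 1. Introduction

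A common way to select features is to keep those carrying the most information about a response, see the survey [12]. This paper concerns the procedure of this kind studied by Kozhevin [8]. It employs the estimates of conditional entropy and mutual information introduced by Bulinski and Kozhevin [1], [2].

We keep the notation of [8]. In a *mixed model* the vector of features $X$ takes values in $\mathbb R^d$, the response $Y$ takes values in a finite set $M$, and $(X,Y)$ has a density $f_{X,Y}$ with respect to the product of the Lebesgue measure $\mu$ and the counting measure. Put
$$f_X(x):=\sum_{y\in M}f_{X,Y}(x,y),\qquad f_{Y|X}(y|x):=\frac{f_{X,Y}(x,y)}{f_X(x)},$$
with $f_{Y|X}(y|x):=1/|M|$ if $f_X(x)=0$. Let $Q_m$ be the family of $m$-element subsets of $\{1,\dots,d\}$. For $L\in Q_m$ we write $x_L=(x_l)_{l\in L}$. The pair $(X_L,Y)$ is again a mixed model.

**Definition 1.** *A set $S\in Q_m$ is relevant if*
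$$f_{Y|X}(y|x)=f_{Y|X_S}(y|x_S)\quad\text{for all } y\in M \text{ and } \mu\text{-almost all } x\in\mathbb R^d. \tag{1}$$
*The family of relevant sets in $Q_m$ is denoted by $\mathbb S_m$.*

The conditional entropy and the mutual information are
$$H(Y|X):=-\mathsf E\log f_{Y|X}(Y|X),\qquad I(X;Y):=H(Y)-H(Y|X),$$
where $H(Y)$ is the Shannon entropy of $Y$. Both entropies lie in $[0,\log|M|]$.

The difficult part of the selection theorem is the consistency of the estimate of $H(Y|X)$. For this, [8] refers to Theorem 4 of [2], which builds on [1]. The proof in [1] finds the conditional laws of neighbor counts at one and at two observations. It then applies binomial tail inequalities, with truncations governed by three auxiliary exponents, and treats bias and covariance separately. Related estimates of divergences were studied in [10] for Hölder densities bounded away from zero and infinity.

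The estimate is an average of logarithms of local frequencies. The convergence of such frequencies is classical (Stone [11]), so the obstacle is the singularity of the logarithm at zero. We remove it by counting: for each $t>0$, the proportion of observations whose local frequency is at most $t$ does not exceed a constant times $t$. The logarithms are therefore uniformly integrable, and no rates of convergence or covariance bounds are required.

The geometric tool is Stone's cone argument [11]. A form of it for measures is in [5, p. 260], see also [7]. Our counting bound is a discrete weak-type maximal inequality. Related inequalities are used in [3] for classification and in [6] for the Kozachenko–Leonenko estimate. The contribution here is the application of these ideas to the estimate of [1]. All the facts about nearest neighbors that we use are proved below.

## 2. Identification of relevant factors

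Let $(X^i,Y^i)$, $i\in\mathbb N$, be independent copies of $(X,Y)$, and let $k=k(n)\in\{1,\dots,n-1\}$. For $i\le n$, denote by $\rho_i$ the Euclidean distance from $X^i$ to its $k$-th nearest neighbor among the other points of $X^1,\dots,X^n$. Let $B_i$ be the closed ball with center $X^i$ and radius $\rho_i$, and set
$$N_i:=\{j\le n: j\ne i,\ X^j\in B_i\},\qquad \xi_{n,k,i}:=|\{j\in N_i: Y^j=Y^i\}|.$$
Since $X$ has a density, almost surely the sample points are distinct and there are no ties between distances. Thus $|N_i|=k$.

The estimates of [1] and [2] are
$$\widehat H_{n,k}(Y|X):=-\frac1n\sum_{i=1}^n\log\frac{\xi_{n,k,i}+1}{k},\qquad \widehat I_{n,k}(X;Y):=\widehat H_n(Y)-\widehat H_{n,k}(Y|X),$$
where $\widehat H_n(Y)$ is an estimate of $H(Y)$ depending only on $Y^1,\dots,Y^n$. The procedure of [8] computes them from the sample $\{(X_L^i,Y^i)\}_{i=1}^n$ for each $L\in Q_m$ and returns the nonempty family
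$$\widehat{\mathbb S}_{n,k}:=\arg\max_{L\in Q_m}\widehat I_{n,k}(X_L;Y)=\arg\min_{L\in Q_m}\widehat H_{n,k}(Y|X_L). \tag{2}$$

## 3. Main results

The only requirement on the number of neighbors is
$$k(n)\to\infty,\qquad k(n)/n\to0,\qquad n\to\infty. \tag{3}$$

**Theorem 1.** *In a mixed model, let $f_X>0$ $\mu$-almost everywhere, and let $\mathbb S_m\neq\varnothing$ for a given $m\in\{1,\dots,d\}$. If (3) holds, then*
$$\mathsf P(\widehat{\mathbb S}_{n,k}\subset\mathbb S_m)\to1,\qquad n\to\infty.$$
*In particular, $\mathsf P(\widehat{\mathbb S}_{n,k}=\{S_m\})\to1$ when $\mathbb S_m=\{S_m\}$.*

This contains Theorem 1 of [8]. That theorem assumes $f_{X,Y}>0$ and $c_1n^\alpha\le k\le c_2n^\alpha$ with $c_1,c_2>0$ and $\alpha\in(0,1)$, which imply $f_X>0$ and (3). It also requires, for all $L\in Q_m$, a regularity property of $f_{X_L,Y}(\cdot,y)$ called $C_0$-constrictedness, and the condition $\mathsf E|\log f_{X_L}(X_L)|^{2+\varepsilon}<\infty$. We use neither.

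*Proof.* For $L\in Q_m$, subtracting the two finite entropies gives
$$\delta(L):=H(Y|X_L)-H(Y|X)=\int_{\mathbb R^d}\Bigg(\sum_{y\in M}f_{Y|X}(y|x)\log\frac{f_{Y|X}(y|x)}{f_{Y|X_L}(y|x_L)}\Bigg)f_X(x)\,dx.$$
The inner sum is the Kullback–Leibler divergence of two distributions on $M$. It is nonnegative, and it vanishes exactly when they coincide [9]. As $f_X>0$ almost everywhere, (1) shows that $\delta(L)=0$ for $L\in\mathbb S_m$ and $\delta(L)>0$ for all other $L\in Q_m$.

Fix $S\in\mathbb S_m$. By Theorem 2, proved below, $\widehat H_{n,k}(Y|X_L)-\widehat H_{n,k}(Y|X_S)\to\delta(L)$ in probability. Hence, by (2),
$$\mathsf P(\widehat{\mathbb S}_{n,k}\not\subset\mathbb S_m)\le\sum_{L\in Q_m\setminus\mathbb S_m}\mathsf P\big(\widehat H_{n,k}(Y|X_L)\le\widehat H_{n,k}(Y|X_S)\big)\to0.$$
The last assertion follows because $\widehat{\mathbb S}_{n,k}$ is nonempty. □

To prove the consistency of the estimate we use the following form of Stone's lemma.

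**Lemma 1.** *There is a constant $\gamma=\gamma(d)$ with the following property. Let $A\subset\mathbb R^d$ be finite and let $s>0$. For each $a\in A$ take a closed ball with center $a$ containing at most $s$ points of $A$. Then every $z\in\mathbb R^d$ lies in at most $\gamma s$ of these balls.*

*Proof.* We may take $z=0$. Cover the unit sphere by finitely many, say $\gamma$, of its subsets of diameter at most $1$. The cones with vertex $0$ over these sets cover $\mathbb R^d$. Nonzero vectors in one cone form an angle of at most $\pi/3$. So, for $u,v$ in one cone with $\|u\|\le\|v\|$,
$$\|u-v\|^2\le\|u\|^2-\|u\|\|v\|+\|v\|^2\le\|v\|^2 .$$
In a given cone, consider the points of $A$ whose balls contain $0$. If there are any, let $v$ be one of largest norm. Its ball has radius at least $\|v\|$ and therefore contains all of them. Thus each cone has at most $s$ such points. □

**Theorem 2.** *In every mixed model, condition (3) implies*
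$$\mathsf E\big(\widehat H_{n,k}(Y|X)-H(Y|X)\big)^2\to0,\qquad n\to\infty.$$

*Proof.* Put
$$\widehat p_i:=\frac{\xi_{n,k,i}+1}{k},\qquad p_i:=f_{Y|X}(Y^i|X^i).$$
Both variables lie in $(0,2]$ almost surely. By symmetry, for fixed $n$ the law of $(\widehat p_i,p_i)$ does not depend on $i$.

*Step 1. Small values are rare.* We claim that, for all $n\ge2$ and $t>0$,
$$\mathsf P(\widehat p_1\le t)\le\gamma|M|t,\qquad \mathsf P(p_1\le t)\le|M|t. \tag{4}$$
For $y\in M$, let $A_y:=\{X^i: i\le n,\ Y^i=y,\ \widehat p_i\le t\}$. If $X^i\in A_y$, then $B_i$ contains $k+1$ sample points, and only $\xi_{n,k,i}+1\le tk$ of them have response $y$. In particular, $B_i$ contains at most $tk$ points of $A_y$. By Lemma 1, each sample point lies in at most $\gamma tk$ of the balls $B_i$ centered in $A_y$. Counting the pairs $(i,j)$ with $X^i\in A_y$ and $X^j\in B_i$ in two ways, we get
$$(k+1)|A_y|\le n\gamma tk.$$
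Therefore $n\mathsf P(\widehat p_1\le t)=\sum_{y}\mathsf E|A_y|\le n\gamma|M|t$. The second inequality in (4) is immediate from
$$\mathsf P(p_1\le t)=\sum_{y\in M}\mathsf E\big(f_{Y|X}(y|X)\,\mathbb I\{f_{Y|X}(y|X)\le t\}\big).$$

*Step 2. $\widehat p_1\to p_1$ in probability.* Here we follow Stone [11], starting from an observation that goes back to Cover and Hart [4]. Let $r>0$ and let $x$ belong to the support of the law $\mathsf P_X$ of $X$. By the law of large numbers, the proportion of $X^2,\dots,X^n$ within distance $r$ of $x$ has a positive limit, whereas $k/n\to0$. So $\mathsf P(\rho_1>r\,|\,X^1=x)\to0$. Integration in $x$ shows that $\rho_1\to0$ in probability.

For a bounded Borel function $g$ on $\mathbb R^d$, set
$$\Delta_n(g):=\mathsf E\,\frac1k\sum_{j\in N_1}|g(X^j)-g(X^1)|.$$
By symmetry and Lemma 1, now applied to the whole sample with $s=k+1\le2k$,
$$\mathsf E\,\frac1k\sum_{j\in N_1}|g(X^j)|=\frac1{nk}\,\mathsf E\sum_{j=1}^n|g(X^j)|\cdot|\{i:j\in N_i\}|\le2\gamma\,\mathsf E|g(X)|.$$
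Applying this bound to $g-h$, where $h$ is continuous with compact support, gives
$$\Delta_n(g)\le\Delta_n(h)+(2\gamma+1)\,\mathsf E|g(X)-h(X)|.$$
Here $\Delta_n(h)\to0$, because $h$ is bounded and uniformly continuous and $\rho_1\to0$ in probability. Such functions $h$ are dense in $L_1(\mathsf P_X)$. Hence $\Delta_n(g)\to0$.

Now let $g_y:=f_{Y|X}(y|\cdot)$ and $\nu_y:=\frac1k\sum_{j\in N_1}\mathbb I\{Y^j=y\}$. Given $X^1,\dots,X^n$, the set $N_1$ is fixed and the responses are independent. So $\nu_y$ has conditional mean $\frac1k\sum_{j\in N_1}g_y(X^j)$ and conditional variance at most $1/k$. Since $\widehat p_1=\nu_{Y^1}+1/k$ and $p_1=g_{Y^1}(X^1)$,
$$\mathsf E|\widehat p_1-p_1|\le\frac1k+\sum_{y\in M}\mathsf E|\nu_y-g_y(X^1)|\le\frac1k+\sum_{y\in M}\Big(\frac1{\sqrt k}+\Delta_n(g_y)\Big)\to0.$$

*Step 3. Taking logarithms.* The variable $p_1$ is almost surely positive and does not depend on $n$, so Step 2 gives $\log\widehat p_1\to\log p_1$ in probability. By (4) and the bounds $\widehat p_1,p_1\le2$, each of $|\log\widehat p_1|$ and $|\log p_1|$ exceeds $u\ge1$ with probability at most $\gamma|M|e^{-u}$. Their fourth moments are thus bounded uniformly in $n$. Hence the variables $(\log\widehat p_1-\log p_1)^2$ are uniformly integrable, and the convergence holds in the norm $\|\cdot\|_2$ of $L_2(\mathsf P)$.

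Finally, $\widehat H_{n,k}(Y|X)$ is the average of the variables $-\log\widehat p_i$, while the variables $-\log p_i$ are i.i.d. with mean $H(Y|X)$ and finite variance. By the triangle inequality,
$$\big\|\widehat H_{n,k}(Y|X)-H(Y|X)\big\|_2\le\|\log\widehat p_1-\log p_1\|_2+\sqrt{\frac{\operatorname{Var}(\log p_1)}{n}}\to0.\qquad\square$$

Theorem 2 also recovers the asymptotic unbiasedness and $L_2$-consistency established in [1], without the positivity, regularity and moment conditions imposed there. The selection procedure itself is unchanged, and we refer to Section 4 of [8] for simulations.
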